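# Random Blocks under J-Orthogonality Constraints: A Sharp Threshold for Exact Reachability

Claude

*Autonomous unpublished manuscript*

## Abstract

Block coordinate descent under J-orthogonality constraints updates two rows at a time by a Givens or hyperbolic rotation. The rows are drawn at random, without regard to the objective. This paper asks how many draws are needed before every J-orthogonal matrix can be reached exactly. Counting parameters gives the lower bound $N=n(n-1)/2$. We prove that $(1+o(1))N$ draws suffice with high probability whenever the signature $(p,q)$ satisfies $\min(p,q)\gg\log^3n$. This holds for both Gauss-Seidel and Jacobi sampling. When $p$ and $q$ are comparable, it holds even if only hyperbolic rotations are drawn. Moreover, all but $o(N)$ of the factors can be taken arbitrarily close to the identity, which is impossible on the orthogonal group. The proof shows that almost every drawn block supplies a new infinitesimal direction, and then uses large hyperbolic rotations to magnify these directions until they cover the group.

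## 1 Introduction

Let $J=\operatorname{Diag}(I_p,-I_q)$ and $n=p+q$. We assume $p\ge q$, which loses no generality. The J-orthogonal matrices form the group
$$\mathcal J=\{X\in\mathbb R^{n\times n}: X^\top JX=J\},\qquad \dim\mathcal J=N\triangleq n(n-1)/2 .$$
A *block* is a pair $B\subset[n]$. It is *positive*, *negative* or *mixed* according to the two signs of $J$ on it. Let $\mathcal J_B\subset\mathcal J$ be the subgroup that acts only on the coordinates in $B$. Up to signs, it consists of hyperbolic rotations if $B$ is mixed and of Givens rotations otherwise. A *schedule* is a sequence of blocks $\sigma=(B^1,\dots,B^m)$, and its reachable set is
$$\mathcal R(\sigma)\triangleq\{V_1V_2\cdots V_m:\ V_t\in\mathcal J_{B^t}\}.\tag{1}$$
We call $\sigma$ *universal* if $\mathcal R(\sigma)=\mathcal J$.

The **JOBCD** method of He, Yuan, Wang and Xu [1] draws a schedule at random and produces iterates $V_m\cdots V_1X^0\in\mathcal R(\sigma)^{-1}X^0$. The schedule therefore limits what any choice of updates can achieve. We consider three sampling rules, the first two of which come from [1].

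- **(GS)** Independent uniform blocks.
- **(J)** Independent uniform perfect matchings of $[n]$, each listed as $n/2$ blocks, with $n$ even.
- **(H)** Independent uniform mixed blocks.

Let $T$ be the length of the shortest universal initial segment of the schedule. Our question is: **how large is $T$?**

It is not enough for every block to appear. Take $J=\operatorname{Diag}(1,1,-1)$ and $\sigma=(\{1,3\},\{1,2\},\{2,3\})$. Every $X\in\mathcal R(\sigma)$ has $|X_{21}|=|(V_2)_{21}|\le1$, whereas $X_{21}$ is unbounded on $\mathcal J$. For $J=I_3$, the same schedule gives the Tait–Bryan angles and is universal.

### 1.1 Related Work

▶ **Factorizations in a Designed Order.** J-orthogonal matrices can be factored into plane rotations through the hyperbolic CS decomposition [2, 3]. Parallel orderings are classical for orthogonal and unitary matrices [4, 5], and a symplectic version is recent [6]. Products of one-parameter subgroups in more general groups are studied in [7, 8]. In these works the order of the factors is chosen by the designer. We know of no earlier bound on $T$ for indefinite $J$.

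▶ **Random Plane Rotations.** For $q=0$, rule (GS) with uniform angles is Kac's walk. Its total variation mixing time was bounded by $O(n^2\log n)$ in [9] and then by $O(n^2)$ in [10, 11]. These are the closest results known to us. They concern approximation of the Haar probability measure, which does not exist when $q\ge1$. Nor can the CS decomposition transfer a sharp constant from the orthogonal group. When $p=q$, about half of all draws are mixed, so a scheme that uses only $o(N)$ hyperbolic rotations needs at least $(2-o(1))N$ draws.

▶ **Techniques We Build On.** We bound a generic rank by evaluating it on a finite subgroup, as was done for quantum circuits in [12]. We also use the isotropic rescaling of Barthe and Forster [13, 14], Wall's splitting of an orthogonal map along a subspace [15, 16], and the compact WY form [17]. Contraction of triangular subgroups by diagonal elements is standard in Lie theory [18]. Our routing lemma applies the Fourier method of [19]; see [20] for related results on random switching networks.

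### 1.2 Contributions

(***i***) Constructively: we give a factorization scheme, and a deterministic condition on the schedule under which it succeeds (Sections 2 and 3). (***ii***) Probabilistically: we prove $T=(1+o(1))N$ under (GS) and (J) when $q\gg\log^3n$, and under (H) when $q$ is proportional to $n$ (Section 4). (***iii***) Structurally: we show that outside a fixed set of $o(N)$ positions, the factors can be arbitrarily close to $I$, whatever the target (Section 4).

## 2 The Proposed Factorization Scheme

**Notations.** Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that may change between lines. We write $\mathfrak j$ for the Lie algebra of $\mathcal J$ and $\xi_B$ for a generator of the Lie algebra of $\mathcal J_B$. The $\xi_B$ form a basis of $\mathfrak j$. A *layer* is an element of $\mathcal J$ that is block diagonal for some partition of $[n]$ into sets of size at most two. Since every permutation is a product of two involutions, every signed permutation matrix in $\mathcal J$ is a product of two layers.

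For $i\le q$, put $u_i=(e_i+e_{p+i})/\sqrt2$ and $v_i=(e_i-e_{p+i})/\sqrt2$. Let $E=\operatorname{span}(e_{q+1},\dots,e_p)$ and $r=\dim E=p-q$. Triangularity and minors refer to the ordered basis $(u_1,\dots,u_q,E,v_q,\dots,v_1)$, with $E$ treated as one diagonal block. We define:

- $\mathcal N^-$ and $\mathcal N^+$: the lower and upper block unitriangular elements of $\mathcal J$;
- $\mathcal A$: the maps $u_i\mapsto a_iu_i$, $v_i\mapsto a_i^{-1}v_i$ ($a_i\ne0$) that fix $E$, all of which are layers;
- $\mathcal C$: the elements of $\mathcal J$ whose first $q$ leading principal minors are nonzero.

By the Gauss decomposition (Lemma A.1), each $X\in\mathcal C$ factors uniquely and smoothly as
$$X=X^-\,a(X)\,\mu(X)\,X^+,\qquad X^\pm\in\mathcal N^\pm,\quad a(X)\in\mathcal A,\quad \mu(X)\in O(E).\tag{2}$$

**Definition 2.1.** Fix $\delta>0$, and let some positions of a schedule $\sigma$ be declared *fine*.

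(***a***) $\sigma$ *lifts* a map $\phi$ into $\mathcal J$ if $\phi(z)=V_1(z)\cdots V_m(z)$, where each $V_t(z)\in\mathcal J_{B^t}$ is continuous in $z$ and $\|V_t(z)-I\|_F\le\delta$ at the fine positions.

(***b***) For compact $K$, $\sigma$ *approximates* $\phi:K\to\mathcal J$ if $\phi$ is a uniform limit of lifted maps. It *$\mu$-approximates* $\psi:K\to O(E)$ if $\psi$ is a uniform limit of maps $\mu\circ\phi$ with $\phi:K\to\mathcal C$ lifted.

(***c***) $\sigma$ *controls $D$ directions* if, for every linear surjection $\lambda:\mathfrak j\to\mathbb R^D$, it lifts a smooth map $b$, defined near $0\in\mathbb R^D$, with $b(0)=I$ and $\lambda\circ db(0)=\mathrm{id}$.

(***d***) $\sigma$ is *flexible* if it has no fine positions, $\mathcal R(\sigma)$ contains every layer, and $\sigma$ lifts the inclusion of $\mathcal A$.

A concatenation of schedules lifts, or approximates, the product of the corresponding maps. Unneeded positions are filled with $I$. Each occurrence of $\rho$ below denotes an arbitrary flexible schedule.

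### 2.1 Local Control with Few Wasted Blocks

The following lemma shows that one shallow conjugation makes a sparse set of generators nearly independent in any prescribed large quotient of $\mathfrak j$.

**Lemma 2.2.** (Proof in Section B.1) There is $d=O(\log n)$ with the following property. Let $\Gamma$ be a set of $L$ blocks, with each index in at most $\Delta$ of them. Let $\lambda:\mathfrak j\to\mathbb R^D$ be a linear surjection. Then some product $h$ of $d$ layers satisfies
$$\dim\operatorname{span}\{\lambda(h\xi_Bh^{-1}):B\in\Gamma\}\ \ge\ \frac{LD}{D+2n\Delta}.$$

An *$(L,\Delta)$-cell* consists of $d$ flexible schedules, then a *window*, then $d$ more flexible schedules. The window contains $L$ distinct blocks, with each index in at most $\Delta$ of them. All positions of the window are fine.

**Lemma 2.3.** (Proof in Section B.2) A concatenation of at least $\big(D+2n\Delta(1+\log D)\big)/L$ such cells controls $D$ directions.

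### 2.2 From Local to Global Control

▶ **The Triangular Factors.** Conjugation by $\mathcal A$ expands any neighborhood of $I$ in $\mathcal N^\pm$ over any compact subset of $\mathcal N^\pm$. This yields the following lemma.

**Lemma 2.4.** (Proof in Section B.3) If $\sigma$ controls $q(p-1)$ directions, then $\rho\sigma\rho$ approximates every continuous map from a compact set into $\mathcal N^-$, and likewise for $\mathcal N^+$.

▶ **The Orthogonal Factor.** The group $O(E)$ is compact and cannot be expanded in this way. Instead, we work near a point where a pivot in (2) vanishes, so that small changes of $X$ cause large changes of $\mu(X)$.

**Lemma 2.5.** (Proof in Section B.4) Let $K\subset\mathcal J$ be a compact neighborhood of $z_0$. Let $\psi:K\to O(E)$ be continuous with $\operatorname{rank}(I-\psi)\equiv s$, and let $1\le k\le\min(s,q)$. Suppose that $\sigma$ controls $k(r-s+k)+\binom k2$ directions. Then, on a smaller compact neighborhood of $z_0$, we have $\psi=\psi_1\psi_2$ with continuous factors such that (***a***) $\operatorname{rank}(I-\psi_2)\equiv s-k$, and (***b***) $\rho\sigma$ $\mu$-approximates $\psi_1$.

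**Lemma 2.6.** (Proof in Section B.5) If $\sigma_i$ $\mu$-approximates $\psi_i:K\to O(E)$ for $i=1,2$, then $\sigma_1\rho\sigma_2$ $\mu$-approximates $\psi_1\psi_2$.

▶ **The Main Scheme.** A target $X$ is factored in four steps.

> (S1) Multiply $X$ by a signed permutation to obtain $X_0\in\mathcal C$ with $I-\mu(X_0)$ invertible.
>
> (S2) On a neighborhood of $X_0$, build the factor $\mu$ in steps of rank at most $k$, using Lemmas 2.5 and 2.6.
>
> (S3) Correct the other three factors in (2), using one layer and Lemma 2.4.
>
> (S4) Convert this approximation into an exact factorization by Brouwer's theorem.

## 3 Universality Analysis

The results of this section involve no randomness.

**Proposition 3.1.** (Proof in Section C.1) If $\sigma$ has fewer than $N$ blocks, then $\mathcal R(\sigma)$ has measure zero in $\mathcal J$. Hence $T\ge N$.

**Theorem 3.2.** (Proof in Section C.2) Let $1\le k\le q$, and let $\sigma$ be a concatenation of at least
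$$M\triangleq\frac{N+kn}{L}+\frac{4n}{k}\Big(5+\frac{2n\Delta(1+\log N)}{L}\Big)\tag{3}$$
$(L,\Delta)$-cells. Then, for every $\delta>0$, every $X\in\mathcal J$ has a factorization (1) in which all factors in the windows are within $\delta$ of $I$.

## 4 Threshold Analysis

A *round* consists of $\lfloor n/2\rfloor$ consecutive blocks. Under (J), a round is one matching. Under (H), we assume $q\ge\alpha n$ for a fixed $\alpha>0$, and constants may depend on $\alpha$.

### 4.1 Cells in a Random Schedule

**Lemma 4.1.** (Proof in Section D.1) With probability at least $1-n^{-5}$, a given stretch of $f$ rounds is flexible. Here $f=O(\log n)$ under (GS) and (J), for every signature. Under (H), $f=O(n^{1-3\eta}\log n)$ for an absolute constant $\eta\in(0,\frac1{12}]$.

**Lemma 4.2.** (Proof in Section D.2) Let $\log n\le\ell\le n$. Under each rule, with probability at least $1-n^{-5}$, a given stretch of $\ell$ rounds contains at least $\ell(\lfloor n/2\rfloor-C\ell)$ distinct blocks, and each index lies in at most $C\ell$ of them.

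### 4.2 The Sharp Threshold

We call a schedule *$\epsilon$-tight* if it has length at most $(1+\epsilon)N$ and contains a set of at most $\epsilon N$ positions with the following property. For every $X\in\mathcal J$ and every $\delta>0$, there is a factorization (1) of $X$ with $\|V_t-I\|_F\le\delta$ at all other positions. In particular, such a schedule is universal.

**Theorem 4.3.** (Proof in Section D.3) Under (GS) or (J), the following hold with probability at least $1-n^{-2}$.

(***a***) If $q\ge\log^3n$, then some initial segment is $\epsilon$-tight, where
$$\epsilon=C\Big(\frac{\log^{3/2}n}{\sqrt q}+\frac{\log n}{n^{1/3}}\Big).$$
Consequently, $N\le T\le(1+\epsilon)N$.

(***b***) For every signature, $T\le Cn^2\log n$.

**Theorem 4.4.** (Proof in Section D.3) Under (H) with $q\ge\alpha n$, some initial segment is $n^{-\eta/2}$-tight with probability at least $1-n^{-2}$. On this event, $N\le T\le(1+n^{-\eta/2})N$.

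**Remarks.** (***i***) After $(1+o(1))N$ draws of (GS), a given block is still missing with probability about $1/e$. Universality thus arrives long before all blocks have been seen. (***ii***) For $q=0$, no schedule is $\epsilon$-tight with $\epsilon<1$. Otherwise, letting $\delta\to0$ and using compactness would contradict Proposition 3.1. (***iii***) Under (H), the available generators span only $pq$ of the $N$ dimensions of $\mathfrak j$. Nevertheless, giving up all Givens rotations costs nothing to first order.

## 5 Applications

▶ **Application to Block Selection.** Suppose $q\gg\log^3n$. With high probability, after $(1+o(1))N$ Gauss-Seidel iterations or $(1+o(1))n$ Jacobi iterations, every minimizer of every objective is reachable from every starting point. With fewer than $N$ or $n-1$ iterations respectively, the minimizer of $\|X-\bar X\|_F^2$ is unreachable from a given start for almost every $\bar X\in\mathcal J$. The latter holds even if the schedule is chosen with knowledge of $\bar X$, because there are finitely many schedules of that length. Random selection is therefore asymptotically optimal for exact reachability.

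▶ **Application to Parameterization.** A model that stores a J-orthogonal matrix as a product of rotations can fix a random wiring in advance. In the regimes above, $(1+o(1))N$ angles and their signs express the whole group.

## 6 Conclusions

We have shown that random blocks reach every J-orthogonal matrix essentially as soon as the parameter count allows. Two limitations remain. First, we obtain the sharp constant only for $q\gg\log^3n$. For the Lorentz signature $q=1$, we prove only $N\le T\le Cn^2\log n$. Second, the factorizations use the whole schedule and may contain very large hyperbolic rotations. We make no claim about their numerical stability, or about the convergence rate of the greedy updates in **JOBCD**.

# Appendix

Appendix A collects preliminaries. Appendices B, C and D prove the statements of Sections 2, 3 and 4, respectively.

## A Technical Preliminaries and Relevant Lemmas

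**Lemma A.1.** (Gauss Decomposition; cf. [18, Chapter VII]) Multiplication $\mathcal N^-\times\mathcal A\times O(E)\times\mathcal N^+\to\mathcal C$ is a diffeomorphism, and $\dim\mathcal N^\pm=q(p-1)$. For every $X\in\mathcal J$, some signed permutation matrix $w\in\mathcal J$ satisfies $wX\in\mathcal C$.

*Proof.* The null vector $Xu_1$ has a nonzero coordinate along some $u_i$ or $v_i$, and a signed permutation moves it to the first place. Once this pivot is nonzero, elimination gives a unique block LDU factorization with block sizes $(1,n-2,1)$. The automorphism $Y\mapsto JY^{-\top}J$ fixes $X$ and preserves the shape of each factor, so all three factors lie in $\mathcal J$. Each unitriangular factor has $n-2$ free parameters, and the middle block is an isometry of signature $(p-1,q-1)$. Induction on $q$ completes the proof, with $\sum_{i\le q}(n-2i)=q(p-1)$. ∎

In blocks of sizes $(q,r,q)$, the factor $\mu(X)$ is the Schur complement $X_{22}-X_{21}X_{11}^{-1}X_{12}$.

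**Lemma A.2.** There is an absolute integer $\kappa\ge1$ such that $\mathcal J_{\{i,i'\}}\subset(\mathcal J_{\{i,j\}}\mathcal J_{\{i',j\}})^\kappa$ whenever $\{i,j\}$ and $\{i',j\}$ are distinct mixed blocks.

*Proof.* The two hyperbolic generators and their commutator span the Lie algebra on these three indices. Hence the two one-parameter groups generate the connected group $SO_0(2,1)$. Their alternating products of each fixed length form a countable union of compact sets. By Baire's theorem, one of these product sets has interior. Finitely many translates of it cover the circle of rotations on $\{i,i'\}$, and each translate lies in a longer product set. The sign change of $i$ belongs to $\mathcal J_{\{i,j\}}$. ∎

A sequence of matchings of $[p]$ is a *router* if every permutation equals $\pi_1\pi_2\cdots$, where $\pi_t$ is a product of some of the transpositions in the $t$-th matching.

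**Lemma A.3.** Fix $\gamma>0$, let $p$ be large, and let $\gamma p\le s\le p/2$. With probability at least $1-p^{-8}$, a sequence of $C(\gamma)\log p$ independent uniform matchings with $s$ edges is a router.

*Proof.* Let $H_t\cong\mathbb Z_2^s$ be generated by the transpositions of the $t$-th matching. Let $\nu$ be the convolution of the uniform measures on $H_1,\dots,H_m$. In the irreducible representation indexed by a partition $\omega$, of dimension $d_\omega$, averaging over $H_t$ is an orthogonal projection $P_t$. Schur's lemma gives $\mathbb EP_t=\beta_\omega I$, where $\beta_\omega$ is the mean of the normalized character on $H_t$. Therefore
$$\mathbb E\,p!\,\|\nu\|_2^2\overset{①}{=}\sum_\omega d_\omega\,\mathbb E\|P_1\cdots P_m\|_F^2\overset{②}{=}\sum_\omega d_\omega^2\beta_\omega^m,$$
where step ① uses Plancherel's formula; step ② uses independence and $P_tP_t^*=P_t$.

Roichman's theorem [21] provides absolute constants $b>0$ and $\gamma_0<1$ such that the normalized character at $\pi$ has modulus at most
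$$\max(\omega_1/p,\ \omega_1'/p,\ \gamma_0)^{\,b|\operatorname{supp}\pi|}.$$
Here $\omega_1$ and $\omega_1'$ are the lengths of the first row and the first column. If $\omega_1'>p-s$, then $\beta_\omega=0$ by Young's rule. Otherwise, the maximum is at most $1-cj/p$, where $j=p-\omega_1$, and so
$$\beta_\omega\le\Big(\frac{1+(1-cj/p)^{2b}}2\Big)^s\le e^{-c'j}.$$
We also have $\sum_{\omega_1=p-j}d_\omega^2\le\binom pj^2j!\le p^{2j}$. Thus $\mathbb E[p!\|\nu\|_2^2-1]\le p^{-9}$ for $m=C\log p$.

The variable in brackets is nonnegative. By the Markov and Cauchy–Schwarz inequalities, $|\operatorname{supp}\nu|>p!/2$ with probability at least $1-p^{-9}$. Two subsets of density greater than $1/2$ have the whole group as their product, so $2m$ matchings suffice. ∎

## B Proofs for Section 2

### B.1 Proof of Lemma 2.2

**Step 1: complexification.** By Lemma A.3, there is a router on $[n]$ with $O(\log n)$ matchings. Fix one, and let $d$ be twice its length. Conjugation by $\operatorname{Diag}(I_p,\sqrt{-1}\,I_q)$ embeds $\mathcal J$ in $O(n,\mathbb C)$. It sends $\xi_{\{i,j\}}$ to a nonzero multiple of $e_ie_j^\top-e_je_i^\top$. It sends the identity component of $\mathcal J_B$ to an infinite, hence Zariski dense, subgroup of $SO(2,\mathbb C)\cong\mathbb C^*$. We make this identification and extend $\lambda$ complex linearly.

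Place one factor from $SO(2,\mathbb C)$ on each edge of the router, and let $\mathcal H$ be the family of their products. Its parameter space is irreducible. For each permutation $\pi$, it contains a signed permutation matrix $h_\pi$, and $h_\pi\xi_Bh_\pi^{-1}$ is a nonzero multiple of $\xi_{\pi B}$.

**Step 2: many bases.** Choose a set $\Gamma_0$ of $D$ blocks such that $\{\lambda(\xi_B):B\in\Gamma_0\}$ is a basis. For each $\pi$, consider the condition that $\{\lambda(h\xi_Bh^{-1}):B\in\pi\Gamma_0\}$ is a basis. It is Zariski open in the parameters and holds at $h_{\pi^{-1}}$. Hence a single $h_0\in\mathcal H$ satisfies all these conditions. Put $x_B=\lambda(h_0\xi_Bh_0^{-1})$.

**Step 3: rescaling.** Let $\tau=D/N$. For $s\in\mathbb R^N$, define
$$Q(s)=\sum_Be^{s_B}x_Bx_B^*,\qquad F(s)=\log\det Q(s)-\tau\sum_Bs_B.$$
By Cauchy–Binet, there is $c_0\in\mathbb R$ with $\log\det Q(s)\ge c_0+\sum_{B\in\pi\Gamma_0}s_B$ for all $s$ and $\pi$. Averaging over $\pi$ gives $F\ge c_0$. A smooth function that is bounded below has points with arbitrarily small gradient.

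With $y_B=e^{s_B/2}Q(s)^{-1/2}x_B$, we have $\sum_By_By_B^*=I$ and $\partial F/\partial s_B=\|y_B\|^2-\tau$. The Gram matrix $G$ of the $y_B$ is an orthogonal projection, so $\|G\|_F^2=D$. For any $\zeta\in(0,\tau)$, we can choose $s$ so that $|G_{BB}-\tau|\le\zeta$ for all $B$.

**Step 4: relabeling.** Let $\pi$ be uniform, and let $G_\pi$ be the principal submatrix of $G$ on $\pi\Gamma$. Permutations act transitively on the $2(n-2)N$ ordered pairs of blocks sharing one index, and on the $\binom{n-2}2N$ ordered pairs of disjoint blocks. The set $\Gamma$ contains at most $2L\Delta$ pairs of the first kind and $L^2$ of the second. We derive:
$$\mathbb E\|G_\pi\|_F^2\overset{①}{\le}L(\tau+\zeta)^2+\frac{L\Delta\tau}{n-2}+\frac{L^2\tau}{\binom{n-2}2}\overset{②}{\le}L(\tau+\zeta)^2+L\tau^2\,\frac{2n\Delta}D,$$
where step ① uses $\|G\|_F^2=\tau N$; step ② uses $L\le n\Delta/2$ and $n\ge10$.

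For every $\pi$, we have $\operatorname{tr}G_\pi\ge L(\tau-\zeta)$ and $\operatorname{rank}G_\pi\ge(\operatorname{tr}G_\pi)^2/\|G_\pi\|_F^2$. This rank equals that of $\{x_B:B\in\pi\Gamma\}$, which does not depend on $\zeta$. Letting $\zeta\to0$, we find a $\pi$ for which it is at least $LD/(D+2n\Delta)$.

Thus $h=h_0h_\pi$ satisfies the required bound. A lower bound on rank is a Zariski open condition on the parameters of two copies of the router. By density, it also holds for some choice of factors in the real groups $\mathcal J_B$. ∎

### B.2 Proof of Lemma 2.3

Let $\Gamma_i$ be the $L$ distinct blocks of the $i$-th window. We choose $h_1,h_2,\dots$ in turn. Let $D_i$ be the codimension in $\mathbb R^D$ of the span of all $\lambda(h_j\xi_Bh_j^{-1})$ with $j\le i$ and $B\in\Gamma_j$. While $D_i>0$, Lemma 2.2 applied to the quotient by this span gives $h_{i+1}$ with $D_i-D_{i+1}\ge LD_i/(D_i+2n\Delta)$.

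Put $\Phi(x)=x+2n\Delta\sum_{j=1}^x1/j$. Then
$$\Phi(D_i)-\Phi(D_{i+1})\ge(D_i-D_{i+1})(1+2n\Delta/D_i)\ge L.$$
Since $\Phi(D)\le D+2n\Delta(1+\log D)$, the codimension reaches zero within the stated number of cells. Near $\theta=0$, the cells lift the map
$$\theta\mapsto\prod_ih_i\Big(\prod_{B\in\Gamma_i}\exp(\theta_{i,B}\,\xi_B)\Big)h_i^{-1},$$
with products taken in schedule order. This map equals $I$ at $0$, and its derivative there, followed by $\lambda$, is onto. Composing with a linear right inverse gives $b$. ∎

### B.3 Proof of Lemma 2.4

Define $A_t\in\mathcal A$ by $A_tu_i=t^{q+1-i}u_i$. As $t\downarrow0$, uniformly on compact sets,
$$A_tYA_t^{-1}\to I\ \ (Y\in\mathcal N^+),\qquad A_t^{-1}YA_t\to I\ \ (Y\in\mathcal N^-).\tag{4}$$
Let $\lambda$ be the derivative of $X\mapsto X^-$ at $I$. It is a surjection onto a space of dimension $q(p-1)$. By the inverse function theorem, $\sigma$ lifts a map $b(Y)$, defined for $Y\in\mathcal N^-$ near $I$, with $b(I)=I$ and $b(Y)^-=Y$.

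Given $\phi:K\to\mathcal N^-$, put $b_t=b(A_t^{-1}\phi A_t)$. By (4), this is defined for small $t$ and tends to $I$. The schedule $\rho\sigma\rho$ lifts
$$A_tb_tA_t^{-1}=\phi\cdot a(b_t)\mu(b_t)\cdot A_tb_t^+A_t^{-1},$$
which tends uniformly to $\phi$. For $\mathcal N^+$, use the map $X\mapsto X^+$ and exchange $A_t$ with $A_t^{-1}$. ∎

### B.4 Proof of Lemma 2.5

**Step 1: coordinates near the identity.** For $b\in\mathcal J$ near $I$, eliminate the first $q-k$ pivots as in Lemma A.1. The remaining middle block $\tilde b$ is an isometry of the span of $E$ and the vectors $u_i,v_i$ with $i>q-k$. Write $\tilde b$ in blocks of sizes $(k,r,k)$, now listing the $v_i$ in the same order as the $u_i$. Define
$$U(b)=\tilde b_{21}\tilde b_{11}^{-1},\qquad W(b)=-\tilde b_{31}\tilde b_{11}^{-1},\qquad S(b)=\tfrac12(W-W^\top).$$
The first block column is isotropic, so $W=\frac12U^\top U+S$. We can write
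$$\tilde b=\begin{pmatrix}I&0&0\\U&I&0\\-W&-U^\top&I\end{pmatrix}b'.\tag{5}$$
The displayed matrix is an isometry for every $U$ and every skew-symmetric $S$. In particular, $b\mapsto(U,S)$ has a surjective derivative at $I$. The isometry $b'$ preserves the span of the $u_i$ and therefore its J-orthogonal complement. So $b'$ is block upper triangular, and $b'\to I$ as $b\to I$.

Let $w$ be the sign matrix that exchanges $u_i$ and $v_i$ for $i>q-k$. It does not affect the first $q-k$ pivots, and it swaps the outer block rows in (5). Hence $wb\in\mathcal C$ whenever all leading principal minors of $W\tilde b_{11}$ are nonzero. In that case, taking the Schur complement gives
$$\mu(wb)=(I-UW^{-1}U^\top)\,b'_{22}.\tag{6}$$

**Step 2: the choice of $U$.** The subspace $\mathcal M_z=\operatorname{im}(I-\psi(z))$ is continuous in $z$. After shrinking $K$, choose a continuous orthonormal basis of $E$ whose first $r-s$ vectors span $\mathcal M_z^\perp$. Let $P_z$ return the first $r-s+k$ coordinates in this basis, and put $Z_0=\left[\begin{smallmatrix}0\\ I_k\end{smallmatrix}\right]$. Any $U\in\mathbb R^{r\times k}$ with $P_zU=Z_0$ has rank $k$ and has its columns in $\mathcal M_z$.

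The map $b\mapsto(P_{z_0}U(b),S(b))$ is a submersion at $I$, and its target has dimension $k(r-s+k)+\binom k2$. By the inverse function theorem, $\sigma$ lifts a smooth map $b(Z,S)$ near $(0,0)$ with
$$b(0,0)=I,\qquad P_{z_0}U(b(Z,S))=Z,\qquad S(b(Z,S))=S.$$
Let $\Lambda$ be the derivative of $Z\mapsto U(b(Z,0))$ at $0$. Since $P_{z_0}\Lambda=\mathrm{id}$, we may shrink $K$ so that $P_z\Lambda$ is invertible. Put $Z_z=(P_z\Lambda)^{-1}Z_0$ and $U_z=\Lambda Z_z$. Then $P_zU_z=Z_0$.

**Step 3: Part (a).** Put $Y_z=(I-\psi(z))^\dagger U_z$ and $W_z=U_z^\top Y_z$. The pseudoinverse is continuous because the rank is constant. From $\psi Y_z=Y_z-U_z$ and the orthogonality of $\psi$, we obtain
$$W_z+W_z^\top=U_z^\top U_z\succ0.\tag{7}$$
Hence all leading principal minors of $W_z$ are nonzero, and $\psi_1\triangleq I-U_zW_z^{-1}U_z^\top$ is orthogonal.

The maps $\psi_1$ and $\psi$ agree on $\ker(I-\psi)=\mathcal M_z^\perp$ and on the columns of $Y_z$. These columns are independent modulo that kernel. So $\psi_2\triangleq\psi_1^{-1}\psi$ has $\operatorname{rank}(I-\psi_2)\le s-k$. Equality follows from $I-\psi=(I-\psi_1)+\psi_1(I-\psi_2)$.

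**Step 4: Part (b).** Let $S_z$ be the skew-symmetric part of $W_z$, and put $b_t=b(tZ_z,t^2S_z)$. Uniformly on $K$, as $t\downarrow0$,
$$U(b_t)/t\to U_z,\qquad W(b_t)/t^2\to\tfrac12U_z^\top U_z+S_z=W_z,$$
where the equality uses (7). Thus $wb_t\in\mathcal C$ for small $t$. The powers of $t$ cancel in (6), so $\mu(wb_t)\to\psi_1$ uniformly. Since $w$ is a layer, $\rho\sigma$ lifts $wb_t$. ∎

### B.5 Proof of Lemma 2.6

Let $x,y:K\to\mathcal C$ be lifted by $\sigma_1$ and $\sigma_2$, respectively. Then $\sigma_1\rho\sigma_2$ lifts
$$xA_t^{-1}y=\big[x^-a(x)\mu(x)A_t^{-1}\big]\cdot\big[(A_tx^+A_t^{-1})\,y\big].$$
By (4), the second bracket tends uniformly to $y$, so it lies in $\mathcal C$ for small $t$. Left multiplication by the first bracket preserves $\mathcal C$ and multiplies $\mu$ on the left by $\mu(x)$. Hence $\mu(xA_t^{-1}y)\to\mu(x)\mu(y)$ uniformly. It remains to let $\mu(x)\to\psi_1$ and $\mu(y)\to\psi_2$. ∎

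## C Proofs for Section 3

### C.1 Proof of Proposition 3.1

The set $\mathcal R(\sigma)$ is a smooth image of the manifold $\prod_t\mathcal J_{B^t}$, whose dimension is less than $N$. ∎

### C.2 Proof of Theorem 3.2

**(S1)** By Lemma A.1, some signed permutation $w$ gives $wX\in\mathcal C$. The average of $\det(I-\Sigma\mu(wX))$ over the diagonal sign matrices $\Sigma$ on $E$ equals $1$. Choose $\Sigma$ for which this determinant is nonzero, and put $X_0=\Sigma wX$. Two flexible schedules supply $(\Sigma w)^{-1}$, so it suffices to factor $X_0$. Let $K\subset\mathcal C$ be a compact neighborhood of $X_0$ on which $I-\mu$ has rank $r$.

**(S2)** Write $r=k_1+\dots+k_R$ with $1\le k_j\le k$ and $R=\lceil r/k\rceil$. Apply Lemma 2.5 $R$ times, starting from $\psi=\mu|_K$ and continuing each time with $\psi_2$. The last remainder is $I$. By Lemma 2.6, the resulting schedule $\mu$-approximates $\mu|_K$ on a smaller neighborhood $K$. Let $x:K\to\mathcal C$ be a lifted map with $\mu(x(g))$ uniformly close to $\mu(g)$. If $r=0$, take $x=I$.

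**(S3)** For $g\in K$, put $A=a(g)a(x)^{-1}\in\mathcal A$. Then
$$\big[g^-(Ax^-A^{-1})^{-1}\big]\cdot A\cdot x\cdot\big[(x^+)^{-1}g^+\big]=g^-a(g)\,\mu(x)\,g^+ .$$
The brackets are continuous maps into $\mathcal N^-$ and $\mathcal N^+$, so Lemma 2.4 applies to them. A flexible schedule lifts $A$. The right-hand side can be made uniformly close to $g$, and the schedule does not depend on the accuracy. Therefore the combined schedule approximates the inclusion of $K$.

**(S4)** Choose a chart in which $X_0=0$ and the closed unit ball lies in $K$. Take a lifted map $\phi$ with $\|\phi(z)-z\|\le1$ on this ball. By Brouwer's theorem, $z\mapsto z-\phi(z)$ has a fixed point. There $\phi(z)=0$, which is an exact factorization of $X_0$ with the required bound at the fine positions.

**Counting the cells.** There are $R+2\le4n/k$ stages that control directions. Their total number of directions is
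$$2q(p-1)+\sum_j\Big[k_j\sum_{i\le j}k_i+\binom{k_j}2\Big]=2q(p-1)+\binom r2+\sum_jk_j^2\overset{①}{\le}N+kn,$$
where step ① uses $N=2q(p-1)+q+\binom r2$. By Lemma 2.3, a stage with $D$ directions needs at most $D/L+1+2n\Delta(1+\log N)/L$ cells. We also used at most $7+2R\le4(R+2)$ flexible schedules, and one cell provides each of them. The sum is at most $M$. ∎

## D Proofs for Section 4

### D.1 Proof of Lemma 4.1

For a fixed $\gamma>0$, call a schedule *good* if:

- (G1) its reachable set contains all permutation matrices of the positive indices;
- (G2) its reachable set contains $\prod_B\mathcal J_B$ for some matching of at least $\gamma n$ positive blocks;
- (G3) it includes $q$ disjoint mixed blocks.

**Part (a): boundedly many good schedules form a flexible one.** Take three good schedules, and use the outer two to conjugate by a permutation of the positive indices. By (G3), we obtain every layer of mixed blocks, with factors that depend continuously on the layer once its matching is fixed. This lifts $\mathcal A$. By (G2), we likewise obtain every layer of at most $\gamma n$ positive blocks.

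Arbitrary layers of positive blocks, and all sign matrices, are products of $O(1)$ layers of these two kinds. For a layer of negative blocks, assign a different positive index to each block. Lemma A.2 then writes it as $2\kappa$ mixed layers. Every layer is a product of a positive layer, a mixed layer, a negative layer and a sign matrix.

It remains to find good schedules with failure probability $O(n^{-6})$.

**Part (b): rules (GS) and (J).** Let $s=\lfloor n/100\rfloor$. Except with probability $e^{-cn}$, a round contains a matching with $s$ edges. Under (J), we select $s$ edges at random. Under (GS), we keep each draw that is disjoint from those already kept, until we have $s$ of them. Each draw is kept with probability at least $0.9$. Conditionally on success, the matching is uniform by symmetry.

When its edges are exposed in turn, each is positive with conditional probability at least $1/5$. Except with probability $e^{-cn}$, we can therefore select $\lfloor s/10\rfloor$ positive edges at random, and they form a uniform matching of $[p]$. This gives (G2). Lemma A.3 gives (G1) within $O(\log n)$ rounds.

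If (G3) fails, Hall's theorem gives $a\ge1$ negative indices and $p-a+1$ positive indices with no block between them. Let $u=\min(a,p-a+1)$. For each $u$, there are at most $2n^{2u}$ such pairs of sets, and the larger set has at least $n/4$ elements.

Generate a uniform $s$-matching by first drawing one endpoint of every edge. Let $Y$ count how many of these fall in the smaller set. Each partner then falls in the larger set with conditional probability at least $1/5$. So the matching has no edge between the two sets with probability at most
$$\mathbb E(4/5)^Y\overset{①}{\le}\Big(1-\frac u{5n}\Big)^s\le e^{-cu}.$$
Step ① uses [22, Theorem 4]: the mean of a convex function of a sample sum is no larger without replacement than with replacement. Over $C\log n$ rounds, the failure probability is at most $\sum_{u\ge1}2n^{2u}e^{-cuC\log n}\le n^{-6}$.

**Part (c): rule (H).** Put $\eta=1/(12\kappa)$ and $m=\lceil n^{2-3\eta}\rceil$. A *segment* consists of $2\kappa$ consecutive stretches of $m$ draws. Let $\Gamma$ be the graph of blocks that occur in every stretch of the segment.

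Except with probability $e^{-cm}$, a stretch contains an initial run whose length is an independent Poisson variable of mean $m/2$. In such a run, the mixed blocks occur independently, each with probability at least $1-e^{-2m/n^2}\ge n^{-3\eta}$. Thus $\Gamma$ contains a random bipartite graph with independent edges of probability at least $n^{-6\kappa\eta}=n^{-1/2}$.

Fix a positive set and a negative set of equal size at least $\alpha n/3$. By Hall's theorem and the same union bound as in Part (b), this graph matches them perfectly except with probability $e^{-c\sqrt n}$. Taking sets of size $q$ gives (G3). Matching one negative set of size $\lfloor q/2\rfloor$ to two disjoint positive sets gives $\lfloor q/2\rfloor$ disjoint paths $(i,j,i')$ in $\Gamma$, with $j$ negative.

Choose such a family of paths uniformly among those in $\Gamma$. By symmetry, the pairs $\{i,i'\}$ form a uniform matching of $[p]$. Each stretch can perform any layer supported on a matching of $\Gamma$. By Lemma A.2, the segment therefore reaches all of $\prod\mathcal J_{\{i,i'\}}$. This gives (G2), and Lemma A.3 gives (G1) within $O(\log n)$ segments. These occupy $O(n^{1-3\eta}\log n)$ rounds. ∎

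### D.2 Proof of Lemma 4.2

Under (J), each index occurs exactly $\ell$ times. Under (GS) and (H), its number of occurrences is binomial with mean $O(\ell)$. Chernoff's bound and $\ell\ge\log n$ give the claim on indices.

Next, call a draw a *repeat* if its block occurred earlier in the stretch. At most $\ell n/2$ blocks have occurred at any time. Under (GS) and (H), each draw is therefore a repeat with conditional probability $O(\ell/n)$. Under (J), any $j$ given disjoint blocks all lie in the next matching with probability
$$\frac1{(n-1)(n-3)\cdots(n-2j+1)}\le\Big(\frac{2e}n\Big)^j.$$
In every case, a round has at least $j$ repeats with probability at most $(C_0\ell)^j/j!$ for a constant $C_0$. This is below $n^{-7}$ for $j=\lceil C\ell\rceil$ with $C$ large. A union bound over the rounds completes the proof. ∎

### D.3 Proof of Theorems 4.3 and 4.4

Suppose that $k\le q$ and $\ell\ge\log n$ satisfy $f\log n=O(\ell)$ and $\ell\log n=O(k)$. Cut the schedule into pieces of $2df+\ell$ rounds, with the middle $\ell$ rounds of each piece as its window. By Lemmas 4.1 and 4.2, these pieces are $(L,\Delta)$-cells with
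$$L=\ell\lfloor n/2\rfloor\,(1-O(\ell/n)),\qquad n\Delta/L=O(1),$$
unless one of their stretches fails. By (3),
$$L\lceil M\rceil=N\Big(1+O\Big(\frac kn+\frac{\ell\log n}k\Big)\Big).$$
Hence the first $\lceil M\rceil$ pieces contain at most $(1+\epsilon)N$ blocks, of which at most $\epsilon N$ lie outside the windows, where
$$\epsilon=O\Big(\frac{f\log n}\ell+\frac{\ell\log n}k+\frac kn\Big).\tag{8}$$
They involve $O(n)$ stretches, so the total failure probability is below $n^{-2}$. By Theorem 3.2, they form an $\epsilon$-tight schedule.

**Theorem 4.3(a).** Here $f=O(\log n)$. Take $k=\min(q,\lceil n^{2/3}\log n\rceil)$ and $\ell=\lceil\sqrt{k\log n}\,\rceil$. The assumptions hold because $k\ge\log^3n$. Formula (8) becomes $O(\log^{3/2}n/\sqrt k+k/n)$, which is the stated bound.

**Theorem 4.4.** Here $f=O(n^{1-3\eta}\log n)$. Take $\ell=\lceil n^{1-2\eta}\rceil$ and $k=\lceil n^{1-\eta}\rceil$. Formula (8) becomes $O(n^{-\eta}\log^2n)$, which is at most $n^{-\eta/2}$ for large $n$.

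**Theorem 4.3(b).** The hyperbolic CS decomposition [2, 3] writes each $X\in\mathcal J$ as $Q_1AQ_2$ with $A\in\mathcal A$ and $Q_1,Q_2\in O(p)\times O(q)$. Parallel Givens elimination [4] writes each $Q_i$ as a product of at most $2n$ layers. Hence any concatenation of $4n+1$ flexible schedules is universal. Lemma 4.1 supplies them within $O(n\log n)$ rounds. ∎
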